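\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\toD}{\stackrel{\rm D}{\longrightarrow}}

\title{A Short Proof of the Limit Theorems for the GMM Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the consistency and asymptotic normality theorems of Li and Zhang for the generalized min-max (GMM) similarity of elliptically distributed data. GMM depends on two vectors $x,y$ only through the $\ell_1$ norms of $x$, $y$ and $x-y$. For elliptical data, these norms are asymptotically proportional to the sides of a plane triangle. This identifies the limit of GMM without integration and reduces its asymptotic variance to one elementary integral. A single truncation estimate covers the boundary cases of infinite mean and infinite variance. Both theorems are obtained under the original hypotheses and with the original constants, for which we find shorter expressions.
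\end{abstract}

\section{Introduction}

The generalized min-max (GMM) kernel~\cite{Li16} is a similarity measure for real data vectors. It extends the min-max kernel for nonnegative data (see, e.g.,~\cite{Ioffe10}) by treating positive and negative parts separately. With $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, its value at $x,y\in\mathbb{R}^n$ is
\begin{align}\label{eqn_gmm}
g_n(x,y)=\frac{\sum_{i=1}^n\left[\min(x_{i+},y_{i+})+\min(x_{i-},y_{i-})\right]}
{\sum_{i=1}^n\left[\max(x_{i+},y_{i+})+\max(x_{i-},y_{i-})\right]}.
\end{align}

Li and Zhang~\cite{LZ16} studied $g_n$ when the pairs $(x_i,y_i)$ are iid and elliptical. They proved that it converges to an explicit limit under a condition slightly weaker than a finite mean. They also proved asymptotic normality for data with finite variance and for the $t$-distribution with two degrees of freedom. Their proof, the only one we know of, computes five first and second moments of the summands in (\ref{eqn_gmm}) separately, by dividing a circle into arcs according to signs and to which coordinate is larger. For infinite mean, it invokes the criterion for the largest term of an iid sum to be negligible~\cite{BGT87}. For infinite variance, it passes through a self-normalized central limit theorem.

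We begin instead by removing the minima and maxima. Twice the minimum and twice the maximum of $a,b$ are $a+b\mp|a-b|$. Also $a_++a_-=|a|$ and $|a_+-b_+|+|a_--b_-|=|a-b|$. Hence
\begin{align}\label{eqn_l1}
g_n(x,y)=\frac{\|x\|_1+\|y\|_1-\|x-y\|_1}{\|x\|_1+\|y\|_1+\|x-y\|_1}.
\end{align}
This identity is known; for signed data it is given by Szedmak and Bach~\cite{SB20}. It suits the elliptical model because $x_i$, $y_i$ and $x_i-y_i$ then have \emph{the same distribution up to scale}. The limit of $g_n$ can therefore be read off from the three scales.

The other ingredients are also classical, and we prove them where they are used. One is the absolute product moment of Nabeya~\cite{Nabeya51} (see also~\cite{WS02}). The other is the truncation in Feller's weak law of large numbers~\cite[Section VII.7]{Feller71}. The only limit theorems we quote are the strong law of large numbers, the iid and Lyapunov central limit theorems, and Slutsky's theorem. We first illustrate the argument in a special case.

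\section{An Example Based on the $t$-Distribution}

Let the pairs $(x_i,y_i)$ be iid bivariate $t$ with $\nu>1$ degrees of freedom, unit scales and correlation parameter $\rho$. Then $x_i$ and $y_i$ are distributed as $t_\nu$, and $x_i-y_i$ as $\sqrt{2-2\rho}\,t_\nu$. Divide the numerator and denominator of (\ref{eqn_l1}) by $n\,\E|t_\nu|$. The strong law gives, almost surely,
\[
g_n\longrightarrow\frac{2-\sqrt{2-2\rho}}{2+\sqrt{2-2\rho}}=\frac{1-\sqrt{(1-\rho)/2}}{1+\sqrt{(1-\rho)/2}}.
\]
This is the limiting curve in the simulations of~\cite{LZ16}.

\section{Analysis Based on Elliptical Distributions}

From now on, $(x_i,y_i)$, $i\ge1$, are iid copies of
\begin{align}\label{eqn_model}
(X,Y)=T\,(a_1^\top U,\ a_2^\top U),\qquad \|a_1\|_2=1,\quad \|a_2\|_2=\sigma,\quad a_1^\top a_2=\sigma\rho .
\end{align}
Here $a_1,a_2\in\mathbb{R}^2$ are fixed, $\sigma>0$, $\rho\in[-1,1]$, the direction $U$ is uniform on the unit circle, and the radius $T>0$ is independent of $U$. Gaussian data correspond to $T^2\sim\chi^2_2$. The $t$-distribution with $\nu$ degrees of freedom corresponds to $T^2\sim\nu\chi^2_2/\chi^2_\nu$, with independent chi-square variables.

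Our notation describes the triangle with vertices $0,a_1,a_2$:
\begin{itemize}
\item Its sides are $1$, $\sigma$ and $d=\sqrt{1+\sigma^2-2\sigma\rho}$. We write $s=1+\sigma$.
\item Its angles at $0$, $a_1$, $a_2$ are $2\alpha$, $\pi/2-\tau'$, $\pi/2-\tau$, respectively. Thus $\cos2\alpha=\rho$ and $\tau+\tau'=2\alpha$.
\end{itemize}
For $|\rho|<1$, the laws of cosines and sines give
\begin{align}\label{eqn_trig}
d\sin\tau=\sigma-\rho,\qquad d\sin\tau'=1-\sigma\rho,\qquad d\cos\tau=\sin2\alpha,\qquad d\cos\tau'=\sigma\sin2\alpha .
\end{align}
In particular, $\alpha$ and $\tau$ have the same meaning as in~\cite{LZ16}. With $k(\omega)=\cos\omega+\omega\sin\omega$, define
\begin{align}
f_\infty&=\frac{s-d}{s+d},\qquad\qquad H=\frac{s+d}{\pi},\label{eqn_finf}\\
f_1&=\frac{\sigma}{\pi}\Big\{\rho\Big(\frac\pi2-\tau\Big)+\sin2\alpha\,\log\frac d\sigma\Big\}
+\frac{1}{\sigma\pi}\Big\{\rho\Big(\frac\pi2-\tau'\Big)+\sin2\alpha\,\log d\Big\},\label{eqn_f1}\\
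V&=\frac{d^2}{\pi^3}\Big\{\pi(1+\sigma+\sigma^2)+2\sigma k\Big(\frac\pi2-2\alpha\Big)-2s\big[k(\tau')+\sigma k(\tau)\big]\Big\}.\label{eqn_V}
\end{align}
At $\rho=\pm1$ these expressions are read as limits. They equal the constants of the same names in~\cite{LZ16}. Appendix~\ref{app_match} checks this; the proofs do not depend on that check.

The first statement is Theorem 1 of~\cite{LZ16}.\footnote{Part (a) is printed in~\cite{LZ16} as $g_1=f_1$. Since $g_1$ is random, the expectation is meant, and that is what is computed there.}

\begin{theorem}\label{thm_mean}\textbf{(Consistency)}\quad In the model (\ref{eqn_model}):
\begin{itemize}
\item[(a)] $\E g_1=f_1$.
\item[(b)] If $\E T<\infty$, then $g_n\to f_\infty$ almost surely.
\item[(c)] The convergence $g_n\to f_\infty$ holds in probability whenever
\begin{align}\label{cond}
\lim_{t\to\infty}\frac{t\,\P(T>t)}{\E\min(T,t)}=0 .
\end{align}
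\item[(d)] For the $t$-distribution, the convergence is almost sure when $\nu>1$, and holds in probability when $\nu=1$.
\end{itemize}
\end{theorem}

The second statement is Theorem 2 of~\cite{LZ16}.

\begin{theorem}\label{thm_normality}\textbf{(Asymptotic Normality)}\quad In the model (\ref{eqn_model}):
\begin{itemize}
\item[(a)] If $\E T^2<\infty$, then
\[
n^{1/2}(g_n-f_\infty)\toD N\left(0,\frac{V}{H^4}\,\frac{\E T^2}{(\E T)^2}\right).
\]
\item[(b)] For the $t$-distribution with $\nu>2$, part (a) applies with
\[
\E T^2=\frac{2\nu}{\nu-2},\qquad \E T=\frac{\sqrt{\pi\nu}\;\Gamma((\nu-1)/2)}{2\,\Gamma(\nu/2)}.
\]
\item[(c)] For the $t$-distribution with $\nu=2$,
\[
\Big(\frac{n}{\log n}\Big)^{1/2}(g_n-f_\infty)\toD N\left(0,\frac{V}{H^4}\,\frac{4}{\pi^2}\right).
\]
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app_mean} and~\ref{app_normality}.

\section{Concluding Remarks}

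Identity (\ref{eqn_l1}) removes the case distinctions from the limit theory of GMM. The limit $f_\infty$ is determined by the three sides of a triangle, and the cross terms in the variance $V$ come from one integral evaluated at its three angles. The two heavy-tailed boundary cases follow from the same estimate, applied once to $T$ and once to $T^2$.

The argument also shows how little of the model is needed for strong consistency. For iid copies of any pair with $0<\E|X|+\E|Y|<\infty$, the strong law and (\ref{eqn_l1}) give
\[
g_n\longrightarrow\frac{\E|X|+\E|Y|-\E|X-Y|}{\E|X|+\E|Y|+\E|X-Y|}\qquad\text{almost surely}.
\]
Ellipticity serves only to put these three expectations in the ratio $1:\sigma:d$.

\appendix

\section{Proof of Theorem~\ref{thm_mean}}\label{app_mean}

Define the following bounded functions of $U$:
\[
p=|a_1^\top U|+|a_2^\top U|,\qquad q=|(a_1-a_2)^\top U|,\qquad \xi=\frac{p-q}2,\qquad \zeta=\frac{p+q}2 .
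\]
By rotation invariance, $\E|a^\top U|=(2/\pi)\|a\|_2$ for every $a\in\mathbb{R}^2$. Together with (\ref{eqn_l1}), this gives
\begin{align}\label{eqn_ratio}
g_n=\frac{\sum_{i=1}^nT_i\xi_i}{\sum_{i=1}^nT_i\zeta_i},\qquad \E\xi=\frac{s-d}{\pi},\qquad \E\zeta=\frac{s+d}{\pi}=H .
\end{align}
(Geometrically, $\zeta$ is the width of the triangle in the direction $U$, and the last equation is Cauchy's perimeter formula.)

\paragraph{Part (b).} By the strong law and independence, $g_n\to(\E T\,\E\xi)/(\E T\,\E\zeta)=f_\infty$ almost surely.

\paragraph{Part (c).} We replace the strong law by the following lemma. Its second assertion will be used for Theorem~\ref{thm_normality}(c).

\begin{lemma}\label{lem}
Let $R>0$ satisfy (\ref{cond}) in place of $T$, and put $m(t)=\E\min(R,t)$. There are $b_n\to\infty$ with $b_n=n\,m(b_n)$ for $n\ge2$. If $Z$ is bounded and independent of $R$, and $(R_i,Z_i)$ are iid copies of $(R,Z)$, then
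\[
b_n^{-1}\sum_{i=1}^nR_iZ_i\to\E Z\quad\text{in probability}.
\]
If moreover $\E Z=0$, then $b_n^{-1/2}\sum_{i=1}^nR_i^{1/2}Z_i\toD N(0,\E Z^2)$.
\end{lemma}

\begin{proof}
The function $m(t)/t=\E\min(R/t,1)$ is positive, continuous and nonincreasing, with limits $1$ at zero and $0$ at infinity. So it equals $1/n$ at some $b_n$, and $b_n\to\infty$. For each $n$, put $w_i=\min(R_i/b_n,1)$. Then $n\E w_1=1$, and since $m$ is nondecreasing,
\[
n\E w_1^2=\frac{2}{b_n\,m(b_n)}\int_0^{b_n}t\,\P(R>t)\,dt\le\frac2{b_n}\int_0^{b_n}\frac{t\,\P(R>t)}{m(t)}\,dt\longrightarrow0 .
\]
Indeed, the last integrand is at most $1$ and tends to $0$. As $\P(\max_{i\le n}R_i>b_n)\le n\E w_1^2$, we may replace $R_i/b_n$ by $w_i$ in both sums.

The sum $\sum_i w_iZ_i$ has mean $\E Z$ and variance at most $n\E w_1^2\,\E Z^2\to0$, which proves the first limit. If $\E Z=0$, the variables $w_i^{1/2}Z_i$ are independent and centered, their variances add up to $\E Z^2$, and their fourth moments add up to $n\E w_1^2\,\E Z^4\to0$. Lyapunov's theorem gives the second limit, which is trivial if $\E Z^2=0$.
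\end{proof}

Taking $R=T$, with $Z=\xi$ and then $Z=\zeta$, we get $g_n\to\E\xi/\E\zeta=f_\infty$ in probability.

\paragraph{Part (d).} Since $\P(\chi_2^2>x)=e^{-x/2}$, the radius of the $t$-distribution satisfies
\begin{align}\label{eqn_tail}
\P(T>t)=\E\exp\big(-t^2\chi^2_\nu/(2\nu)\big)=(1+t^2/\nu)^{-\nu/2}.
\end{align}
For $\nu>1$ this is integrable, so (b) applies. For $\nu=1$ we have $t\,\P(T>t)\le1$ and $\E\min(T,t)\to\infty$, so (c) applies.

\paragraph{Part (a).} Here we use the same integral as~\cite{LZ16}. Choose orthonormal coordinates in which $a_1=(1,0)^\top$ and $a_2=\sigma(\cos2\alpha,\sin2\alpha)^\top$, and let $|\rho|<1$. Then
\[
r:=y_1/x_1=\sigma(\rho+\sin2\alpha\,\tan\theta),\qquad \theta\text{ uniform on }(-\pi/2,\pi/2).
\]
Almost surely, $g_1=r\,I\{0<r<1\}+r^{-1}I\{0<r^{-1}<1\}$. The ratio $r$ increases with $\theta$. It equals $0$ at $\theta=2\alpha-\pi/2$ and, by (\ref{eqn_trig}), equals $1$ at $\theta=\tau'$. Hence
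\[
\E\big[r\,I\{0<r<1\}\big]=\frac\sigma\pi\Big[\rho\,\theta-\sin2\alpha\,\log\cos\theta\Big]_{2\alpha-\pi/2}^{\tau'}
=\frac{\sigma}{\pi}\Big\{\rho\Big(\frac\pi2-\tau\Big)+\sin2\alpha\,\log\frac d\sigma\Big\}.
\]
Replacing $(a_1,a_2)$ by $(a_2/\sigma,a_1/\sigma)$ turns $(r,\sigma,d,\tau)$ into $(1/r,1/\sigma,d/\sigma,\tau')$ and gives the other term of (\ref{eqn_f1}). The cases $\rho=\pm1$ follow by bounded convergence. \qed

\section{Proof of Theorem~\ref{thm_normality}}\label{app_normality}

We center the ratio in the usual way, as in~\cite{LZ16}. By (\ref{eqn_ratio}),
\begin{align}\label{eqn_center}
g_n-f_\infty=\frac{\sum_{i=1}^nT_iW_i}{H\sum_{i=1}^nT_i\zeta_i},\qquad\text{where}\quad
W=\xi\,\E\zeta-\zeta\,\E\xi=\frac{d\,p-s\,q}{\pi}.
\end{align}
The variable $W$ is bounded, centered and independent of $T$.

\paragraph{The variance of $W$.} Let $e,e'$ be unit vectors at an angle $\beta\in[0,\pi]$. The product-to-sum formula for cosines shows that $2(e^\top U)(e'^\top U)$ is distributed as $\cos\beta-\cos\psi$, with $\psi$ uniform on $(0,\pi)$. This changes sign at $\psi=\beta$, so
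\[
\pi\,\E\big|(e^\top U)(e'^\top U)\big|=\frac12\int_0^\pi|\cos\beta-\cos\psi|\,d\psi
=\sin\beta+\Big(\frac\pi2-\beta\Big)\cos\beta=k\Big(\frac\pi2-\beta\Big).
\]
Apply this with $\beta=0$ and with the three angles of the triangle:
\begin{align}\label{eqn_moments}
\pi\E p^2=\frac\pi2(1+\sigma^2)+2\sigma k\Big(\frac\pi2-2\alpha\Big),\quad\
\pi\E q^2=\frac\pi2d^2,\quad\
\pi\E(pq)=d\big[k(\tau')+\sigma k(\tau)\big].
\end{align}
Substituting in $\pi^2\E W^2=d^2\E p^2+s^2\E q^2-2sd\,\E(pq)$ gives $\E W^2=V$ for $|\rho|<1$. Bounded convergence extends this to $\rho=\pm1$.

\paragraph{Part (a).} In (\ref{eqn_center}), the denominator divided by $n$ tends almost surely to $H^2\E T$. The numerator divided by $n^{1/2}$ tends in distribution to $N(0,V\E T^2)$. Slutsky's theorem gives the claim.

\paragraph{Part (b).} For $c>-\nu/2$ we have $\E(\chi^2_\nu)^c=2^c\,\Gamma(\nu/2+c)/\Gamma(\nu/2)$. By independence,
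\begin{align}\label{eqn_Tmoments}
\E T^j=\nu^{j/2}\,\Gamma(1+j/2)\,\frac{\Gamma((\nu-j)/2)}{\Gamma(\nu/2)},\qquad 0<j<\nu .
\end{align}
Take $j=1$ and $j=2$.

\paragraph{Part (c).} Let $\nu=2$ and $R=T^2$. By (\ref{eqn_tail}), $\P(R>t)=(1+t/2)^{-1}$ and $m(t)=2\log(1+t/2)$, so Lemma~\ref{lem} applies. Taking logarithms in $b_n=2n\log(1+b_n/2)$ gives $\log b_n\sim\log n$, and hence $b_n\sim2n\log n$. With $Z=W$, the lemma yields
\[
(n\log n)^{-1/2}\sum_{i=1}^nT_iW_i\toD N(0,2V).
\]
By (\ref{eqn_Tmoments}), $\E T=\pi/\sqrt2$, so the denominator of (\ref{eqn_center}) divided by $n$ tends almost surely to $\pi H^2/\sqrt2$. Slutsky's theorem gives a centered normal limit with variance $4V/(\pi^2H^4)$. \qed

\section{Agreement with the Formulas of Li and Zhang}\label{app_match}

It suffices to consider $|\rho|<1$. By (\ref{eqn_trig}), $\sigma\sin\tau+\sin\tau'=d$, so
\begin{align}\label{eqn_sd}
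\sigma(1\pm\sin\tau)+1\pm\sin(2\alpha-\tau)=s\pm d .
\end{align}
This turns the expressions for $f_\infty$ and $H$ in~\cite{LZ16} into (\ref{eqn_finf}). Their expression for $f_1$ is (\ref{eqn_f1}), with the arguments of the logarithms written as $\sin2\alpha/\cos\tau'=d/\sigma$ and $\sin2\alpha/\cos\tau=d$.

For the variance, put
\[
M=\pi(1+\sigma^2),\qquad L=\sigma(\sin2\alpha-2\alpha\rho),\qquad J=2\tau'+\sin2\tau'+\sigma^2(2\tau+\sin2\tau).
\]
By (\ref{eqn_sd}), the expression for $V$ in~\cite[Theorem 2]{LZ16}, multiplied by $4\pi^3$, reads
\begin{align}\label{eqn_LZ}
(M-J)(s+d)^2+(M+J+4L)(s-d)^2-4(L+\pi\sigma\rho)(s^2-d^2).
\end{align}
Equation (\ref{eqn_trig}) gives $J=2\tau'+2\sigma^2\tau+2\sigma\sin2\alpha$, and it turns (\ref{eqn_moments}) into
\begin{gather*}
\pi\E(p^2+q^2)=M+2L,\qquad \pi\E(p^2-q^2)=2(L+\pi\sigma\rho),\\
2\pi\E(pq)=4\sigma\sin2\alpha+2\tau'(1-\sigma\rho)+2\sigma\tau(\sigma-\rho)=J+2L .
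\end{gather*}
Therefore (\ref{eqn_LZ}) equals $\pi\,\E\big[(s+d)(p-q)-(s-d)(p+q)\big]^2=4\pi^3\E W^2=4\pi^3V$, as required.

Finally, when $\sigma=1$ we have $\tau=\tau'=\alpha$ and $d=2\sin\alpha$. Substitution in (\ref{eqn_finf})--(\ref{eqn_V}) gives the equal-scale formulas of~\cite{LZ16}. In particular,
\[
V=\frac{4\sin^2\alpha}{\pi^3}\Big\{3\pi+2\sin2\alpha+(\pi-4\alpha)\cos2\alpha-8\cos\alpha-8\alpha\sin\alpha\Big\}.
\]

\end{document}
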